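# Tracking the best hyperplane on a budget: the asymptotically exact mistake bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A kernel classifier that stores at most $B$ support vectors has to track a sequence of hyperplanes with norm at most $U$, total shift $S$ and cumulative hinge loss $D$. We determine the smallest worst-case number of mistakes that a deterministic algorithm can guarantee, leading constants included. For every fixed ratio $U/\sqrt{B+1}$ in $(0,1)$, our formula is exact up to a factor $1+O(B^{-1/20})$ and an additive term $O(B)$, uniformly in $D$ and $S$. It is attained by a polynomial-time algorithm whose only parameter is $B$. For large budgets, this improves every term in the expected mistake bound of the Randomized Budget Perceptron. When $D=0$, the optimal number of mistakes per unit of shift exceeds $U$ by a fraction that is exponentially small in $B/U^2$.

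**Keywords** Mistake bounds · Shifting targets · Budget algorithms · Second-order Perceptron · Lower bounds

## 1 Introduction

An on-line kernel classifier that runs for a long time must forget, both because its target moves and because its memory is finite. Moving targets are studied in the shifting model, where the learner is compared with a sequence of classifiers (Herbster & Warmuth, 2001; Kivinen, Smola, & Williamson, 2004). Finite memory is modelled by a budget $B$ on the number of stored support vectors. Dekel, Shalev-Shwartz, and Singer (2008) proved a mistake bound on a budget for their Forgetron. They also observed that $B+1$ orthogonal instances defeat every deterministic budget algorithm once the norm $U$ of the target reaches $\sqrt{B+1}$. We therefore write

$$K=B+1,\qquad \rho=U/\sqrt K .$$

Cavallanti, Cesa-Bianchi, and Gentile (2007) treated the two problems together. Their Theorem 5 bounds the number $M$ of mistakes of the Randomized Budget Perceptron (RBP) in terms of the hinge loss $D$ and total shift $S$ of the comparison sequence. For fixed $\rho<1$ and large $B$, it reads

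$$\mathbb E M\le (1+o(1))\,\frac{1+\rho}{1-\rho}\,\bigl(D+\sqrt K\,S\bigr)+O(B^{3/2}). \tag{1}$$

Sutskever (2009) obtained similar bounds through a unified analysis of RBP and the Forgetron. For a fixed target with $U\le\sqrt B/4$, the Ahpatron of Liao, Li, Liao, Hu, and Dang (2024) is deterministic and has coefficient $1+O(\rho)$ on $D$. Without a budget, Zhang, Lu, and Zhou (2018) found the dependence of regret on the shift up to constant factors. To our knowledge, no earlier work determines the optimal trade-off among $D$, $S$, $U$ and $B$.

We show that for deterministic algorithms this trade-off is asymptotically

$$M^*=\min_{\kappa\ge0\,:\ \alpha_\kappa\rho<1}\ \frac{D+\beta_\kappa\sqrt K\,S}{1-\alpha_\kappa\rho}, \tag{2}$$

where

$$\alpha_\kappa^2=\frac12\Bigl(\kappa\coth\kappa+\frac{\kappa^2}{\sinh^2\kappa}\Bigr),\qquad 
\beta_\kappa^2=\frac1{8\kappa^2}\Bigl(\kappa\coth\kappa-\frac{\kappa^2}{\sinh^2\kappa}\Bigr), \tag{3}$$

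with limits $\alpha_0=1$ and $\beta_0=1/\sqrt{12}$. A single algorithm makes at most $(1+o(1))M^*+O(B)$ mistakes without knowing $D$, $S$ or $U$. Conversely, every deterministic algorithm can be forced to make $(1-o(1))M^*-1$ mistakes.

Already the choice $\kappa=0$ improves (1). It divides the coefficient of $D$ by $1+\rho$ and that of $S$ by $\sqrt{12}\,(1+\rho)$, lowers the additive term to $O(B)$, and needs no randomization. Optimizing over $\kappa$ gains a further factor on the shift, which is unbounded as $\rho\to0$. The case $S=0$ of (2) is elementary (Remark 8). Our contribution is the exact cost of shifting and its trade-off with the hinge loss.

Section 2 proves the lower bound, which sets the goal for the algorithm described and analyzed in Section 3. Section 4 evaluates (2) and compares it with earlier bounds. Section 5 lists what remains open. We write everything for the linear kernel, but the algorithm uses instances only through inner products.

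### 1.1 Definitions, preliminaries and notation

In trial $t=1,\dots,n$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|=1$, predicts $\mathrm{SGN}(w_t^\top x_t)$, and then sees the label $y_t\in\{-1,+1\}$. The value $\mathrm{SGN}(0)\in\{-1,+1\}$ is fixed arbitrarily. An algorithm has *budget* $B$ if each $w_t$ is a linear combination of at most $B$ past instances, chosen before $x_t$ is seen. Our lower bound assumes nothing else about memory. Our algorithm discards all other instances for good.

A comparison sequence $u_1,\dots,u_n$ has *parameters* $(U,D,S)$ if

$$\max_t\|u_t\|\le U,\qquad \sum_t\max\{0,1-y_tu_t^\top x_t\}\le D,\qquad \sum_{t<n}\|u_{t+1}-u_t\|\le S .$$

Consider all example sequences, of any length and dimension, that admit such a comparison sequence. Let $\mathrm{OPT}$ be the least worst-case number of mistakes on them among deterministic algorithms with budget $B$. We write $\{\phi\}$ for the indicator of a predicate $\phi$.

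The constants (3) come from the function

$$\psi(s)=\frac{\sinh(\kappa(2s-1))}{2\sinh\kappa},\qquad 0\le s\le1,$$

with $\psi(s)=s-\frac12$ when $\kappa=0$. We omit the subscript $\kappa$ when it is clear. The function $\psi$ increases from $-\frac12$ to $\frac12$. It satisfies $\psi''=4\kappa^2\psi$ and $\psi'=g(\psi)$, where

$$g(r)=\sqrt{\kappa^2/\sinh^2\kappa+4\kappa^2r^2}.$$

Put $c=\kappa\coth\kappa=g(\pm\frac12)$, $\alpha^2=\int_0^1\psi'^2$ and $\beta^2=\int_0^1\psi^2$. Integrating $\psi'^2=g(\psi)^2$, and integrating by parts, we get

$$\alpha^2=\frac{\kappa^2}{\sinh^2\kappa}+4\kappa^2\beta^2,\qquad \alpha^2+4\kappa^2\beta^2=c. \tag{4}$$

These identities give (3). The Cauchy–Schwarz inequality and $|\psi|\le\frac12$ give

$$\alpha\ge\int_0^1\psi'=1,\qquad \alpha\beta\ge\int_0^1|\psi|\psi'=\frac14,\qquad \beta\le\frac12. \tag{5}$$

Let $0<\rho<1$. If $\alpha\rho<1$ then $\beta>\rho/4$, so the numerator in (2) is at least $\frac\rho4(D+\sqrt KS)$. Also, $\kappa=0$ shows that $M^*\le(D+\sqrt KS)/(1-\rho)$. Since $\alpha_\kappa\to\infty$, the minimum in (2) is attained at some $\kappa$ for which

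$$1-\alpha\rho\ge\frac{\rho(1-\rho)}4,\qquad\text{and moreover}\qquad \sqrt K\,S\le\frac4\rho M^*. \tag{6}$$

## 2 A lower bound for budget algorithms

We use the $K$ orthogonal instances of Dekel et al. (2008). One of them is always missing from the learner's storage, so a mistake can be forced in every trial. The learner, however, decides the order in which the instances appear. We must find a short comparison sequence of small norm for every possible order.

### 2.1 Analysis

**Lemma 1.** *For any $\kappa>0$ and any $i_1,\dots,i_m\in\{1,\dots,K\}$, there are $v_1,\dots,v_m\in\mathbb R^K$ such that*

$$v_t(i_t)\ge c,\qquad \|v_t\|^2\le K\alpha^2+c^2\quad\text{for all }t,\qquad \sum_{t<m}\|v_{t+1}-v_t\|\le\frac{4\kappa^2\beta\,m}{\sqrt K}.$$

*Proof:* The sequences that satisfy the first two conditions form a nonempty compact convex set $\mathcal V$. Let $\mathcal Y$ be the set of sequences $Y_0,\dots,Y_m\in\mathbb R^K$ with $Y_0=Y_m=0$ and $\|Y_t\|\le\beta\sqrt K$. Summation by parts gives

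$$\beta\sqrt K\sum_{t<m}\|v_{t+1}-v_t\|=\max_{Y\in\mathcal Y}\ \sum_{t=1}^m v_t^\top(Y_t-Y_{t-1}).$$

By von Neumann's minimax theorem, it is enough to find, for each $Y\in\mathcal Y$, a $v\in\mathcal V$ that makes the last sum at most $4\kappa^2\beta^2m$.

Let $g_{t,j}=\max\{g,c\}$ if $j=i_t$, and $g_{t,j}=g$ otherwise. Define

$$v_t(j)=\int_0^1 g_{t,j}\bigl((1-\theta)Y_{t-1}(j)+\theta Y_t(j)\bigr)\,d\theta .$$

Clearly $v_t(i_t)\ge c$. By (4), every point $P$ with $\|P\|\le\beta\sqrt K$ satisfies $\sum_jg(P(j))^2\le K\alpha^2$. This applies on the whole segment from $Y_{t-1}$ to $Y_t$, so Jensen's inequality gives $\|v_t\|^2\le K\alpha^2+c^2$. Thus $v\in\mathcal V$. Moreover,

$$\sum_t v_t^\top(Y_t-Y_{t-1})=\sum_j\sum_t\int_{Y_{t-1}(j)}^{Y_t(j)}g(r)\,dr+\sum_t\int_{Y_{t-1}(i_t)}^{Y_t(i_t)}\max\{0,c-g(r)\}\,dr .$$

The double sum telescopes to zero. Since $g(r)\le c$ exactly when $|r|\le\frac12$, each term of the last sum is at most

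$$\int_{-1/2}^{1/2}(c-g(r))\,dr=\int_0^1(c-\psi')\psi'\,ds=c-\alpha^2=4\kappa^2\beta^2. \qquad\square$$

**Theorem 2.** *Let $1<U<\sqrt K$ and $D,S\ge0$. Let $M_0^*$ be the value of (2) with $U$ replaced by $U_0=\sqrt{U^2-1}$. For every deterministic algorithm with budget $B$, there is a sequence of examples in $\mathbb R^K$ that admits a comparison sequence with parameters $(U,D,S)$ and on which the algorithm makes $\lfloor M_0^*\rfloor$ mistakes.*

*Proof:* Let $m=\lfloor M_0^*\rfloor$, which we may assume positive, and let $\rho_0=U_0/\sqrt K$. All instances will be signed standard basis vectors. In trial $t\le m$, the vector $w_t$ is then orthogonal to some $e_{i_t}$. Present $y_t=-\mathrm{SGN}(0)$ and $x_t=y_te_{i_t}$. The algorithm errs, and $y_tx_t=e_{i_t}$.

By the definition of $M_0^*$,

$$m\le D+\alpha_\kappa\rho_0m+\beta_\kappa\sqrt K\,S\qquad\text{for all }\kappa\ge0. \tag{7}$$

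If $S=0$, take $u_t=(\rho_0,\dots,\rho_0)$. Its norm is $U_0$, and its loss $(1-\rho_0)m$ is at most $D$ by (7) with $\kappa=0$.

Now let $S>0$. The ratio $4\kappa^2\beta/\alpha$ is continuous and vanishes at $\kappa=0$. By (4) and (5) it is at least $\kappa^2/c=\kappa\tanh\kappa$. Hence some $\kappa>0$ satisfies

$$\frac{4\kappa^2\beta}{\alpha}=\frac{\sqrt K\,S}{\rho_0\,m}.$$

For this $\kappa$, (4) and (7) give

$$\frac{c\rho_0}{\alpha}=\alpha\rho_0+\frac{\beta\sqrt K\,S}{m}\ge1-\frac Dm .$$

Let $\gamma=\min\{1,c\rho_0/\alpha\}$ and $u_t=\gamma v_t/c$, with $v_t$ from Lemma 1. Every margin is at least $\gamma$, so the hinge loss is at most $(1-\gamma)m\le D$. Since $\gamma/c\le\rho_0/\alpha$, we have $\|u_t\|^2\le K\rho_0^2+1=U^2$. For the same reason, the total shift is at most $(\rho_0/\alpha)\,4\kappa^2\beta m/\sqrt K=S$. $\square$

## 3 An orthogonalizing Perceptron with budget

Suppose that each mistaken instance were orthogonal to the previous $B$. Lemma 5 below would then give the bound we want. But a linear-threshold prediction imposes only one linear constraint on the next mistaken instance, so orthogonality cannot be enforced trial by trial.

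The Orthogonalizing Budget Perceptron (OBP) enforces it approximately on blocks of $\ell$ mistakes. It summarizes block $b$ by a weighted sum $Z_b$ of its signed instances. Most weights are close to $1$, so $Z_b$ inherits the margin of the block. Yet $Z_b$ has squared norm at most about $\ell$ and is nearly orthogonal to the previous $p-1$ summaries. The weights come from running the second-order Perceptron of Cesa-Bianchi, Conconi, and Gentile (2005) on features that include the inner products with those summaries. There are few such features, and the second-order Perceptron pays only logarithmically for their size.

The parameters are

$$p=\lceil K^{1/6}\rceil,\quad \ell=\lfloor K/p\rfloor,\quad h=1+\lfloor\log_2\ell\rfloor,\quad \eta=K^{-1/20},\quad H=\frac p\eta\ln(1+3\ell^2).$$

Let $\mathcal I$ be the family of dyadic intervals $\{i2^j+1,\dots,(i+1)2^j\}$ contained in $\{1,\dots,\ell\}$. Each index lies in at most $h$ of them, and each prefix $\{1,\dots,k\}$ is a disjoint union of at most $h$ of them. While waiting for the $k$th mistake of block $b$, OBP uses the linear feature map

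$$\varphi_{b,k}(x)=\left(\sqrt{\tfrac H\ell}\;x,\ \ \Bigl(\sqrt{\tfrac{\eta H}{h\ell}}\,\{k\in J\}\,x\Bigr)_{J\in\mathcal I},\ \ \bigl(Z_j^\top x\bigr)_{\max\{1,\,b-p+1\}\le j<b}\right).$$

The middle group of features controls partial sums inside a block, as in the classical Rademacher–Menshov argument. Dyadic features of time have been used for tracking by Zhang, Cutkosky, and Paschalidis (2023) and Jacobsen and Orabona (2024). Evicting many supports at once is also done by Liao et al. (2024).

> **Algorithm:** Orthogonalizing Budget Perceptron.
> **Parameter:** budget $B\ge1$.
> **Initialization:** $b=1$, $k=1$, $\omega=0$.
> **For** $t=1,2,\dots$
> 1. Receive $x_t$ and predict $\mathrm{SGN}(\omega^\top\varphi_{b,k}(x_t))$.
> 2. Receive $y_t$. If the prediction was correct, go to the next trial.
> 3. Set $z_k=y_tx_t$, $f_k=\varphi_{b,k}(z_k)$ and $\omega=\bigl(I+\sum_{i\le k}f_if_i^\top\bigr)^{-1}\sum_{i\le k}f_i$.
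> 4. **If** $k<\ell$ **then** $k\leftarrow k+1$. **Else**
>    - set $\mu_i=1-\omega^\top f_i$ for $i\le\ell$, and $Z_b=\sum_{i\le\ell}\mu_iz_i$;
>    - discard the supports of block $b-p+1$, if it exists;
>    - set $b\leftarrow b+1$, $k\leftarrow1$, $\omega\leftarrow0$.

**Fig. 1** The orthogonalizing budget Perceptron algorithm

The score in step 1 equals $w_t^\top x_t$, where $w_t$ is a combination of supports from the current block and the previous $p-1$ blocks. There are at most $p\ell-1\le B$ of these, so the budget is respected.

### 3.1 Analysis

We begin with two lemmas whose proofs are in the appendices. The first lists the properties of a summary.

**Lemma 3.** *With the notation of Fig. 1, every completed block $b$ satisfies:*

1. $\|Z_b\|^2\le(1+2\eta)\ell$;
2. $|Z_j^\top Z_b|\le\sqrt{3H}$ *whenever* $0<b-j<p$;
3. $\|\sum_{i\le k}\mu_iz_i\|\le h\sqrt{3\ell/\eta}$ *for all* $k\le\ell$;
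4. $\sum_{i\le\ell}(1-\mu_i)^2\le3H$.

Call a sequence $X_1,\dots,X_N$ *$p$-orthogonal* if $\|X_i\|\le1$ for all $i$ and $X_i^\top X_j=0$ whenever $0<|i-j|<p$. An example is the sequence $(E_i)_{i\in\mathbb Z}$ that runs cyclically through the standard basis of $\mathbb R^p$. The second lemma says that this example has the largest interval sums.

**Lemma 4.** *If $X_1,\dots,X_N$ is $p$-orthogonal, then $\|\sum_{i\in J}X_i\|\le\|\sum_{i\in J}E_i\|$ for every interval $J\subseteq\{1,\dots,N\}$.*

The key step extends this comparison from intervals to arbitrary comparison sequences, however unevenly they move.

**Lemma 5.** *Let $X_1,\dots,X_N$ be $p$-orthogonal. Let $v_1,\dots,v_N$ have norm at most $U$ and total shift at most $S$. Then, for every $\kappa\ge0$,*

$$\sum_{i=1}^Nv_i^\top X_i\le\frac{\alpha\,UN}{\sqrt p}+\beta\sqrt p\,(S+2U).$$

*Proof:* Assume $U>0$. Set $v_0=v_{N+1}=0$, and take any numbers $s_i>\|v_{i+1}-v_i\|$ for $0\le i\le N$. Put

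$$\lambda=\frac{\alpha}{U\sqrt p},\qquad \tau_i=\frac{\beta\sqrt p}{s_i},\qquad T=\frac{\alpha UN}{\sqrt p}+\beta\sqrt p\sum_{i=0}^Ns_i .$$

For vectors $\xi_1,\dots,\xi_N$, with $\xi_0=\xi_{N+1}=0$, define

$$A(\xi)=\lambda\sum_{i=1}^N\|\xi_i\|^2+\sum_{i=0}^N\tau_i\|\xi_{i+1}-\xi_i\|^2=\sum_{i,j=1}^NA_{ij}\,\xi_i^\top\xi_j .$$

The matrix $(A_{ij})$ is tridiagonal and positive definite. Let $(\Gamma_{ij})$ be its inverse. Then

$$\Gamma(X):=\sum_{i,j}\Gamma_{ij}X_i^\top X_j=\max_\xi\Bigl(2\sum_i\xi_i^\top X_i-A(\xi)\Bigr). \tag{8}$$

Clearly $A(v)\le T$. We prove that $\Gamma(X)\le\Gamma(E)\le T$. Then (8) gives $\sum_iv_i^\top X_i\le T$, and the lemma follows by letting $s_i\downarrow\|v_{i+1}-v_i\|$.

*Step 1: $\Gamma(X)\le\Gamma(E)$.* We use the classical form of the inverse of a tridiagonal matrix (Gantmacher & Krein, 2002). Let $a$ and $a'$ be the scalar solutions of

$$\tau_i(a_{i+1}-a_i)=\tau_{i-1}(a_i-a_{i-1})+\lambda a_i,\qquad 1\le i\le N,$$

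with $a_0=0$, $a_1=1$ and $a'_{N+1}=0$, $a'_N=1$. By induction, $a$ is increasing and $a'$ is decreasing. The recurrence shows that $W=\tau_i(a_{i+1}a'_i-a_ia'_{i+1})$ does not depend on $i$, and $i=0$ shows that $W>0$. Multiplying by $(A_{ij})$ verifies that

$$\Gamma_{ij}=a_{\min\{i,j\}}\,a'_{\max\{i,j\}}/W .$$

Write both factors as sums of their increments. This gives

$$\Gamma(X)=\frac1W\sum_{1\le j\le k\le N}(a_j-a_{j-1})(a'_k-a'_{k+1})\,\Bigl\|\sum_{i=j}^kX_i\Bigr\|^2 .$$

The same identity holds for $E$. All coefficients are positive, so Lemma 4 yields $\Gamma(X)\le\Gamma(E)$.

*Step 2: $\Gamma(E)\le T$.* For $0\le j<p$, let $\bar\psi_j$ be the mean of $\psi$ on $[j/p,(j+1)/p]$. Define

$$Y_i=-\sum_{j=0}^{p-1}\bar\psi_jE_{i-j},\qquad V_i=E_i-(Y_i-Y_{i-1}).$$

By Jensen's inequality, $\|Y_i\|^2\le p\beta^2$. The coefficient of $E_{i-j}$ in $V_i$ is $\bar\psi_j-\bar\psi_{j-1}$ for $1\le j<p$, and $1+\bar\psi_0-\bar\psi_{p-1}$ for $j=0$. Extend $\psi'$ with period $1$. Since $\psi(1)-\psi(0)=1$, in both cases the coefficient equals

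$$\int_0^1\int_{(j-1+\theta)/p}^{(j+\theta)/p}\psi'(s)\,ds\,d\theta .$$

Applying Cauchy–Schwarz and summing over $j$ gives $\|V_i\|^2\le\alpha^2/p$. Next, summation by parts shows that

$$\sum_{i=1}^N\xi_i^\top E_i=\sum_{i=1}^N\xi_i^\top V_i-\sum_{i=0}^N(\xi_{i+1}-\xi_i)^\top Y_i .$$

Substitute this in (8) and maximize each term separately:

$$\Gamma(E)\le\sum_{i=1}^N\frac{\|V_i\|^2}{\lambda}+\sum_{i=0}^N\frac{\|Y_i\|^2}{\tau_i}\le T. \qquad\square$$

We can now state the main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. For any $B\ge1$, any sequence of examples, and any comparison sequence with parameters $(U,D,S)$, the number $M$ of mistakes of the algorithm in Fig. 1 satisfies*

$$M\le D+\alpha_\kappa\frac{U}{\sqrt K}\,M+\beta_\kappa\sqrt K\,S+CK^{-1/20}\bigl(M+\sqrt K\,S\bigr)+CK$$

*for all $\kappa\ge0$ simultaneously.*

**Corollary 7.** *For every $\rho\in(0,1)$ there is a constant $C_\rho$ such that, for all $B\ge C_\rho$, for $U=\rho\sqrt{B+1}$, and for all $D,S\ge0$,*

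$$\bigl(1-C_\rho B^{-1}\bigr)M^*-1\ \le\ \mathrm{OPT}\ \le\ \bigl(1+C_\rho B^{-1/20}\bigr)M^*+C_\rho B .$$

*The upper bound is achieved by OBP.*

*Remark 8.* A simple baseline is the Perceptron restarted after every $K$ mistakes. Its partial sums have norm at most $\sqrt K$, so summation by parts gives $M-D\le U\sqrt K\lceil M/K\rceil+\sqrt KS$. Hence $M\le(D+\sqrt K(S+U))/(1-\rho)$ for every $B$ and every $\rho<1$. This matches the leading term of (2) only when $S=0$.

*Remark 9.* Let $F$ be the Gram matrix of $f_1,\dots,f_k$. Then $\omega$ is the combination of the $f_i$ with coefficient vector $(I+F)^{-1}\mathbf 1$, and the entries of $F$ are computed from kernel values. A trial therefore costs at most $B$ kernel evaluations and $O(B)$ arithmetic operations, as for RBP. A mistake costs $O(B^2)$ further operations, and $O(B^2)$ numbers are stored besides the supports. RBP has a cheaper update.

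*Proof of Theorem 6:* The claim is trivial unless $D\le M$, $\alpha\rho\le1$ and $M\ge\ell$, so assume all three. By (5), $U\le\sqrt K$. Let $N=\lfloor M/\ell\rfloor$ be the number of completed blocks.

Consider one completed block $b$. Let $u^{(1)},\dots,u^{(\ell)}$ be the comparison vectors in its mistaken trials. Write $m_i=z_i^\top u^{(i)}$ for their margins and $d_i$ for their hinge losses, so that $m_i\ge1-d_i$ and $|m_i|\le U$. We have $|1-\mu_i|\le\eta+(1-\mu_i)^2/(4\eta)$, and the function $r\mapsto r-\eta|r|$ is increasing. Therefore

$$\mu_im_i\ge m_i-\eta|m_i|-\frac{U(1-\mu_i)^2}{4\eta}\ge(1-\eta)-(1+\eta)d_i-\frac{U(1-\mu_i)^2}{4\eta}.$$

Put $v_b=u^{(\ell)}$. Summation by parts and Lemma 3(3) give

$$\sum_{i\le\ell}\mu_im_i\le v_b^\top Z_b+h\sqrt{3\ell/\eta}\,\sum_{i<\ell}\|u^{(i+1)}-u^{(i)}\| .$$

Sum over the blocks and use Lemma 3(4):

$$(1-\eta)N\ell\le(1+\eta)D+\underbrace{\frac{3UHN}{4\eta}}_{\text{(I)}}+\underbrace{h\sqrt{3\ell/\eta}\;S}_{\text{(II)}}+\underbrace{\sum_{b=1}^Nv_b^\top Z_b}_{\text{(III)}}. \tag{9}$$

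All implied constants below are absolute. We have $\ell=\Theta(K^{5/6})$, $H=O(K^{13/60}\ln K)$ and $N\le M/\ell$. Hence

$$\text{(I)}=O(K^{-1/15}\ln K)\,M=O(\eta M),\qquad \text{(II)}=O(K^{53/120}\ln K)\,S=O(\eta\sqrt K\,S).$$

To bound (III), we make the summaries exactly $p$-orthogonal. Consider the symmetric $N\times N$ matrix with diagonal entries $2p\sqrt{3H}$, entries $-Z_j^\top Z_b$ for $0<|j-b|<p$, and zeros elsewhere. By Lemma 3(2) it is diagonally dominant, so it is the Gram matrix of some vectors $Z'_1,\dots,Z'_N$. Set

$$R^2=(1+2\eta)\ell+2p\sqrt{3H}=(1+O(\eta))\,\ell .$$

By Lemma 3(1), the concatenated vectors $(Z_b,Z'_b)/R$ form a $p$-orthogonal sequence. The vectors $(v_b,0)$ have norm at most $U$ and total shift at most $S$. Lemma 5 and $K-p<p\ell\le K$ now give

$$\text{(III)}\le R\Bigl(\frac{\alpha UN}{\sqrt p}+\beta\sqrt p\,(S+2U)\Bigr)\le(1+O(\eta))\bigl(\alpha\rho M+\beta\sqrt K\,(S+2U)\bigr).$$

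Insert the three bounds in (9). The theorem follows from $M-K\le N\ell\le M$, $D\le M$, $\alpha\rho\le1$, $\beta\le\frac12$ and $U\le\sqrt K$. $\square$

*Proof of Corollary 7:* Apply Theorem 6 with the minimizing $\kappa$ of (6), and put $\delta=\rho(1-\rho)/4$. This gives

$$M\le M^*+\frac{C\eta}{\delta}\Bigl(M+\frac4\rho M^*\Bigr)+\frac{CK}{\delta}.$$

Once $C\eta/\delta\le\frac12$, solving for $M$ yields the upper bound.

For the lower bound, let $\rho_0=\sqrt{U^2-1}/\sqrt K$, so that $\rho/\rho_0-1=O(1/K)$. From here on, implied constants depend on $\rho$. Let $\kappa$ be the minimizer that (6) provides for $\rho_0$. Since $\alpha\rho_0<1$,

$$1-\alpha\rho\ge(1-\alpha\rho_0)-(\rho/\rho_0-1)\ge(1-O(1/K))(1-\alpha\rho_0).$$

Hence $M_0^*\ge(1-O(1/K))M^*$ for large $K$, and Theorem 2 completes the proof. $\square$

## 4 Comparison with earlier bounds

### 4.1 Targets with no hinge loss

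For $D=0$ the minimum in (2) can be found explicitly. The ratio $\alpha/c$ moves continuously from $1$ towards $0$ as $\kappa$ grows, so we can choose $\kappa>0$ with $\alpha/c=\rho$. For any $\nu\ge0$, integration by parts and Cauchy–Schwarz give

$$c=\int_0^1\bigl(\psi_\nu'\psi'+4\kappa^2\psi_\nu\psi\bigr)\le\alpha_\nu\alpha+4\kappa^2\beta_\nu\beta ,$$

with equality at $\nu=\kappa$. Thus $1-\alpha_\nu\rho\le4\kappa^2\beta\beta_\nu/c$, so $\kappa$ is a minimizer and $M^*=c\sqrt KS/(4\kappa^2\beta)$. Substituting (3),

$$\frac{U^2}{K}=\frac12\Bigl(\frac{\tanh\kappa}{\kappa}+\frac1{\cosh^2\kappa}\Bigr),\qquad \frac{M^*}{US}=\frac{\coth\kappa}{\sqrt{1-(2\kappa/\sinh2\kappa)^2}} .$$

As $K/U^2\to\infty$ we have $2\kappa=K/U^2+o(1)$, and so

$$M^*=\bigl(1+(2+o(1))\,e^{-K/U^2}\bigr)\,US .$$

Table 1 compares the coefficients. A budget of $4U^2$ already brings the optimum within about 3% of its value for unlimited memory.

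**Table 1** Coefficient of $US$ in the mistake bound for $D=0$, as $B\to\infty$. In the first two rows, the algorithm may use a smaller budget when this improves its bound.

| $K/U^2$ | 1.25 | 2 | 4 | 8 |
|---|---|---|---|---|
| RBP, bound (1) | 20.1 | 8.24 | 6.00 | 5.83 |
| Restarted Perceptron (Remark 8) | 10.6 | 4.83 | 4.00 | 4.00 |
| OBP, and the lower bound | 3.02 | 1.34 | 1.03 | 1.001 |

### 4.2 Large budgets

Let $S>0$, and let

$$M_\infty=D+\frac{US}2+\sqrt{DUS+\frac{U^2S^2}4}$$

be the positive solution of $M=D+\sqrt{USM}$. We claim that, for $\rho<1/\sqrt2$,

$$M_\infty\le M^*\le\frac{M_\infty}{(1-\sqrt2\rho)^2}. \tag{10}$$

Put $x=\rho M^*$ and $y=\sqrt KS$, so that $M^*=D+\min_\kappa(\alpha x+\beta y)$ and $xy=USM^*$. By (5), $\alpha x+\beta y\ge\sqrt{xy}$, which gives the first inequality. For the second, take $\kappa=y/(2x)$. Cauchy–Schwarz, (4) and $c\le1+\kappa$ give

$$(\alpha x+\beta y)^2\le c\Bigl(x^2+\frac{y^2}{4\kappa^2}\Bigr)\le2x^2+xy .$$

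Hence $(1-\sqrt2\rho)M^*\le D+\sqrt{USM^*}$. The number $M'=(1-\sqrt2\rho)^2M^*$ therefore satisfies $M'\le D+\sqrt{USM'}$, which proves (10).

Theorem 2 allows $B$ to exceed the length of the sequence. So for large $U$, and apart from the additive term, $M_\infty$ is also the optimal deterministic bound with no budget at all. It is at most $D+\sqrt{DUS}+US$. The corresponding terms for the tuned, unbudgeted Shifting Perceptron of Cavallanti et al. (2007, Theorem 2) are $D+e\sqrt{8DUS}+8e^2US$.

## 5 Conclusions and open problems

We have found the asymptotically exact mistake bound of deterministic budget algorithms in the shifting model, for every ratio $U/\sqrt{B+1}<1$ and every combination of hinge loss and shift. The worst case is already realized on $B+1$ orthogonal instances, and a second-order Perceptron run on blocks reduces arbitrary data to that case.

Three questions remain. First, the error $B^{-1/20}$ decays slowly, so Theorem 6 identifies the optimal constants but gives no useful guarantee at practical budgets. The lower bound has relative error only $O(1/B)$. Second, the lower bound does not cover randomized algorithms on a sequence fixed in advance, and these may do better than (2). Third, we do not know whether a first-order algorithm with an update as cheap as that of RBP can attain (2).

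## Appendix A: Proof of Lemma 3

We use induction on $b$, so we may assume $\|Z_j\|^2\le3\ell$ for all $j<b$. The first step is the usual analysis of the second-order Perceptron. Let

$$G_k=I+\sum_{i\le k}f_if_i^\top,\qquad \sigma_k=\sum_{i\le k}f_i,\qquad Q_k=\sigma_k^\top G_k^{-1}\sigma_k .$$

Put $q=f_k^\top G_{k-1}^{-1}f_k$ and $r=\sigma_{k-1}^\top G_{k-1}^{-1}f_k$. The feature map is linear and the trial was a mistake, so $r\le0$. The Sherman–Morrison formula gives

$$Q_k-Q_{k-1}=\frac{q+2r-r^2}{1+q}\le\ln(1+q)=\ln\frac{\det G_k}{\det G_{k-1}} .$$

Thus $Q_\ell\le\ln\det G_\ell=\ln\det(I+F)$, where $F$ is the Gram matrix of $f_1,\dots,f_\ell$.

Write $F=F_1+LL^\top$, where $F_1$ comes from the first two groups of features and $L_{ij}=Z_j^\top z_i$. We have $\operatorname{tr}F_1\le(1+\eta)H$. The matrix $L$ has fewer than $p$ columns, each of squared norm at most $3\ell^2$. By the concavity of $\ln\det$ and Hadamard's inequality,

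$$Q_\ell\le\operatorname{tr}F_1+\ln\det(I+L^\top L)\le(1+\eta)H+p\ln(1+3\ell^2)=(1+2\eta)H .$$

At the end of the block $G_\ell\omega=\sigma_\ell$, which rearranges to $\omega=\sum_i\mu_if_i$. Also,

$$Q_\ell=\omega^\top G_\ell\omega=\|\omega\|^2+\sum_i(1-\mu_i)^2 .$$

Expanding $\|\omega\|^2$ over the three groups of features, we obtain

$$\frac H\ell\|Z_b\|^2+\frac{\eta H}{h\ell}\sum_{J\in\mathcal I}\Bigl\|\sum_{i\in J}\mu_iz_i\Bigr\|^2+\sum_{j:\,0<b-j<p}(Z_j^\top Z_b)^2+\sum_i(1-\mu_i)^2\le(1+2\eta)H\le3H .$$

Claims 1, 2 and 4 follow at once. The sum over $\mathcal I$ is at most $3h\ell/\eta$. Splitting a prefix into at most $h$ dyadic intervals and applying Cauchy–Schwarz gives claim 3. $\square$

## Appendix B: Proof of Lemma 4

Write $|J|=qp+r$ with $0\le r<p$. Then

$$\Bigl\|\sum_{i\in J}E_i\Bigr\|^2=r(q+1)^2+(p-r)q^2 .$$

If $q=0$, the vectors $X_i$ with $i\in J$ are orthogonal and the claim is clear.

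Otherwise, cut $J$ into $2q+1$ consecutive pieces of alternating lengths $r,\,p-r,\,r,\dots,p-r,\,r$. Denote the sums of the $X_i$ over these pieces by $P_0,Q_1,P_1,\dots,Q_q,P_q$. Comparing coefficients shows that

$$\sum_{i\in J}X_i=\sum_{j=1}^q\left[\frac{q+1-j}{q(q+1)}\bigl((q+1)P_{j-1}+qQ_j\bigr)+\frac{j}{q(q+1)}\bigl(qQ_j+(q+1)P_j\bigr)\right].$$

The $2q$ scalar weights are nonnegative and sum to $1$. Each of the $2q$ vectors they multiply involves only $p$ consecutive $X_i$, which are orthogonal. Its squared norm is therefore at most $r(q+1)^2+(p-r)q^2$. The triangle inequality finishes the proof. $\square$

## References

Cavallanti, G., Cesa-Bianchi, N., & Gentile, C. (2007). Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, *69*, 143–167.

Cesa-Bianchi, N., Conconi, A., & Gentile, C. (2005). A second-order Perceptron algorithm. *SIAM Journal on Computing*, *34*(3), 640–668.

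Dekel, O., Shalev-Shwartz, S., & Singer, Y. (2008). The Forgetron: A kernel-based Perceptron on a budget. *SIAM Journal on Computing*, *37*(5), 1342–1372.

Gantmacher, F., & Krein, M. (2002). *Oscillation matrices and kernels and small vibrations of mechanical systems* (revised ed.). AMS Chelsea.

Herbster, M., & Warmuth, M. (2001). Tracking the best linear predictor. *Journal of Machine Learning Research*, *1*, 281–309.

Jacobsen, A., & Orabona, F. (2024). An equivalence between static and dynamic regret minimization. In *Advances in Neural Information Processing Systems 37*. arXiv:2406.01577.

Kivinen, J., Smola, A., & Williamson, R. (2004). Online learning with kernels. *IEEE Transactions on Signal Processing*, *52*(8), 2165–2176.

Liao, Y., Li, J., Liao, S., Hu, Q., & Dang, J. (2024). Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. In *Proceedings of the 38th AAAI Conference on Artificial Intelligence*. arXiv:2312.07032.

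Sutskever, I. (2009). A simpler unified analysis of budget Perceptrons. In *Proceedings of the 26th International Conference on Machine Learning* (pp. 985–992).

Zhang, L., Lu, S., & Zhou, Z.-H. (2018). Adaptive online learning in dynamic environments. In *Advances in Neural Information Processing Systems 31*. arXiv:1810.10815.

Zhang, Z., Cutkosky, A., & Paschalidis, I. (2023). Unconstrained dynamic regret via sparse coding. In *Advances in Neural Information Processing Systems 36*. arXiv:2301.13349.
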